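# A Short Analysis of Stochastic Differentially Private Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the main theorem of Shang et al. [2021], which states that their algorithm DP-VRPCA is $(\epsilon,\delta)$-differentially private and has mean squared error $\tilde O(\sqrt k\,d/(n^2\epsilon^2))$. The theorem cannot be proved as printed, because no private algorithm achieves this bound without a dependence on the eigengap. We give a counterexample, and then a short proof of a corrected theorem. The corrected theorem has the claimed rate with a constant depending only on the eigengap, and it holds for every $k$ and every initial point. Its utility proof rests on a single one-step inequality, with no warm start, stopping time or analysis of variance reduction.

## 1 INTRODUCTION

Principal component analysis (PCA) summarizes records $x_1,\dots,x_n\in\mathbb R^d$ by the top $k$ eigenvectors $U$ of $A=\frac1n\sum_i x_ix_i^\top$. When the records belong to individuals, the summary should reveal little about any one of them. Differential privacy (DP) [Dwork et al., 2006] makes this requirement precise.

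### 1.1 DIFFERENTIALLY PRIVATE PCA

Shang et al. [2021] add Gaussian noise to a stochastic power iteration (DP-SPCA) and to its variance-reduced version (DP-VRPCA). Their main result, Theorems 3 and 4, concerns $m$ epochs of $T$ steps of DP-VRPCA with $\epsilon\le Tm/n^2$. For records in the unit ball, it asserts that noise of variance $Tm\log(1/\delta)/(n^2\epsilon^2)$ gives $(\epsilon,\delta)$-DP. It also asserts that, with logarithmic $m$ and step size at most $1/12$, the output $V$ satisfies

$$\mathbb E\|V-U\|_F^2\le C\,\frac{\sqrt k\,d\,\log(n\epsilon/d)\log(1/\delta)}{n^2\epsilon^2}.\tag{1}$$

No condition is placed on the eigenvalues.

### 1.2 MAIN CONTRIBUTIONS

- We show that the printed statement is false. The constant in (1) must depend on the eigengap $\gamma$, the error must be measured up to rotation, and the noise variance needs a larger absolute constant.
- We prove (1) with these corrections, for step size $1/(\gamma T)$, $\delta\le1/2$, $\epsilon\le\log(1/\delta)$ and $n\epsilon\ge d^2$. It follows from an explicit bound that does not need $n\epsilon\ge d^2$ and is optimal up to logarithms for $k\le d/2$ (Table 1).
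- We simplify the analysis through two observations. First, when $\epsilon\le Tm/n^2$, the privacy noise dominates the sampling noise, so variance reduction need not be analyzed. Second, this noise pushes the iterate away from saddle points, so one potential function works from every starting point.

**Table 1:** Mean squared error, omitting logarithms.

| Result | Bound | Status |
|---|---|---|
| Shang et al. [2021] | $\sqrt k\,d/(n^2\epsilon^2)$ | false |
| Corollary 1 | $kd/(\gamma^2n^2\epsilon^2)$ | upper bound, once below a small constant |
| Theorem 3 | $k(d-k)/(\gamma^2n^2\epsilon^2)$ | lower bound for all private algorithms |

Section 2 reviews earlier work, Section 3 fixes notation, Section 4 states the results, and Section 5 concludes. Complete proofs appear in the Supplementary Materials at the end.

## 2 RELATED WORK

### 2.1 STOCHASTIC AND DIFFERENTIALLY PRIVATE PCA

The rate in Corollary 1 is already attainable by perturbing $A$ directly [Dwork et al., 2014], so our contribution is the proof for the stochastic algorithms. Hardt and Price [2014] analyzed the full-batch noisy power method. Liu et al. [2022] and Düngler and Sanyal [2026] studied private versions of Oja's algorithm. Non-private VR-PCA is due to Shamir [2015, 2016].

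Our potential is adapted from De Sa et al. [2015], who used a regularized ratio of determinants for the stochastic power iteration. They observed that non-optimal fixed points rule out a global Lyapunov function in their setting. Injected noise removes this obstacle. Ene and Nguyen [2026] gave a short one-step analysis of the noisy power method for $k=1$, using a logarithmic potential.

Chaudhuri et al. [2012] proved eigengap-dependent lower bounds for pure DP. Our lower bound is a standard Assouad-type argument; see Acharya et al. [2021] for this method under privacy.

### 2.2 DIFFERENTIALLY PRIVATE ERM

Our privacy proof follows the moments accountant of Abadi et al. [2016]. We split the noise between two gradient terms as in Wang et al. [2017], and use convexity to reduce to one dimension as in Mironov et al. [2019]. The resulting moment bound is of a known type. We prove it by differentiating along a Gaussian semigroup, a technique applied to privacy by Balle et al. [2019].

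## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. The letter $C$ denotes an absolute constant that may change between occurrences. Let $A_i=x_ix_i^\top$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $A$. We assume $n\ge2$ and $1\le k<d$, and put $P=UU^\top$.

### 3.2 PROBLEM SETUP

Let $V\in\mathbb R^{d\times k}$ have orthonormal columns, with principal angles $\theta_1,\dots,\theta_k$ to $U$. Define

$$\operatorname{dist}^2(V,U)=\min_{O^\top O=I_k}\|V-UO\|^2=2\sum_i(1-\cos\theta_i),$$

$$\Delta(V)=\tfrac12\|VV^\top-P\|^2=\sum_i\sin^2\theta_i.$$

Then $\Delta\le\operatorname{dist}^2\le2\Delta$.

### 3.3 SOME ASSUMPTIONS

**Assumption 1 (Bounded records).** $\|x_i\|\le1$ for all $i$.

This is the normalization of Shang et al. [2021], and it is always in force. It gives Lipschitz and smoothness constants $G=L=1$ for the losses $-\frac12\|V^\top x_i\|^2$ on the feasible set.

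**Assumption 2 (Eigengap).** $\sigma_k-\sigma_{k+1}\ge\gamma$ for a public number $\gamma>0$.

This assumption is used only for utility. Since $\operatorname{tr}A\le1$, it implies $k\gamma\le1$.

### 3.4 DIFFERENTIAL PRIVACY

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if its output laws $\mu,\mu'$ on any two datasets differing in one record satisfy $\mu(\mathcal O)\le e^\epsilon\mu'(\mathcal O)+\delta$ for all events $\mathcal O$. For $\alpha>1$, it is $(\alpha,r)$-RDP if all such pairs satisfy $D_\alpha(\mu\|\mu'):=\frac1{\alpha-1}\log\int\mu^\alpha\mu'^{\,1-\alpha}\le r$.

We use three basic facts [Mironov, 2017]:

- Gaussians with covariance $\nu^2I$ and means $u,u'$ have $D_\alpha=\alpha\|u-u'\|^2/(2\nu^2)$.
- The parameters $r$ add under adaptive composition.
- $(\alpha,r)$-RDP implies $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP, which is preserved by post-processing.

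## 4 DIFFERENTIALLY PRIVATE STOCHASTIC ALGORITHMS FOR PCA

In this section, we recall the algorithm, state its guarantees, and explain why the printed statement must be changed.

### 4.1 PRIVACY AND UTILITY GUARANTEES

**Algorithm 1 (DP-VRPCA; block form of Eq. (14) of Shang et al. [2021]).** Start from a data-independent $V_0$ with orthonormal columns. For $t=1,\dots,N=Tm$:

1. If $T$ divides $t-1$, set $\tilde V=V_{t-1}$.
2. Independently draw a uniform $i_t\in\{1,\dots,n\}$ and a standard Gaussian $Z_t\in\mathbb R^{d\times k}$.
3. Set $Y_t=A_{i_t}(V_{t-1}-\tilde V)+A\tilde V$ and $V'=V_{t-1}+\eta(Y_t+\lambda Z_t)$.
4. Set $V_t=V'(V'^\top V')^{-1/2}$.

Output $V_N$.

The matrix $V'$ has full rank almost surely. Keeping $\tilde V=0$ gives DP-SPCA, and our guarantees hold for it too. The utility proof uses only two properties of $Y_t$:

$$\mathbb E[Y_t\mid\text{past}]=AV_{t-1},\qquad\|Y_t\|\le3.\tag{2}$$

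**Theorem 1 (Privacy Guarantee).** *If $0<\epsilon\le\min\{N/n^2,\log(1/\delta)\}$ and*

$$\lambda^2\ge\frac{2400\,N\log(1/\delta)}{n^2\epsilon^2},\tag{3}$$

*then Algorithm 1 is $(\epsilon,\delta)$-DP.*

**Theorem 2 (Utility Guarantee).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that Assumption 2 holds and*

$$\lambda\ge1,\qquad\rho:=\frac{kd\,\eta\lambda^2}{\gamma}\le c_0,\qquad N\eta\gamma\ge C_0\log(2k)\log\Big(1+\frac{kd}\rho\Big).$$

*Then $\mathbb E\operatorname{dist}^2(V_N,U)\le C\rho$ for every $V_0$.*

**Corollary 1 (Corrected Main Theorem).** *Let $\delta\le1/2$ and $2/n\le\epsilon\le\log(1/\delta)$. Take $m=\lceil3C_0\log(2k)\log(n\epsilon)\rceil$, any $T$ with $\epsilon\le Tm/n^2$, step size $\eta=1/(\gamma T)$, and equality in (3). Then Algorithm 1 is $(\epsilon,\delta)$-DP, and under Assumption 2 the following hold.*

*(a) If $\rho=2400\,kdm\log(1/\delta)/(\gamma n\epsilon)^2$ is at most $c_0$, then*

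$$\mathbb E\operatorname{dist}^2(V_N,U)\le C\,\frac{kd\log(2k)\log(n\epsilon)\log(1/\delta)}{\gamma^2n^2\epsilon^2}.$$

*(b) If $n\epsilon\ge d^2$, then for any value of $\rho$,*

$$\mathbb E\operatorname{dist}^2(V_N,U)\le C_\gamma\,\frac{\sqrt k\,d\log(n\epsilon/d)\log(1/\delta)}{n^2\epsilon^2},$$

*where $C_\gamma=C\gamma^{-2}$ for $k=1$ and $C_\gamma=C\gamma^{-4}$ in general.*

**Remark 1.** Part (b) is the corrected form of (1). Some condition relating $n\epsilon$ to $d$ is needed, since the logarithm in (1) vanishes at $n\epsilon=d$. A lower bound on $\eta T$ is also needed, since $V_N\to V_0$ as $\eta\to0$. The original requirement $\eta\le1/12$ holds whenever $\rho\le1/12$, because $\eta\le\rho$.

### 4.2 NECESSITY OF THE CORRECTIONS

**Theorem 3 (Lower Bound).** *Fix $k<d$, $0<\epsilon\le1$ and $\delta\le\epsilon/10$. Let $h$ be a sufficiently large integer, let $n\ge kh+kd/\epsilon$, and put $\gamma=h/(2n)$. For every $(\epsilon,\delta)$-DP algorithm there is a dataset satisfying Assumptions 1 and 2 on which its output obeys*

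$$\mathbb E\operatorname{dist}^2(V,U)\ge\frac{k(d-k)}{512\,h^2\epsilon^2}=\frac{k(d-k)}{2048\,\gamma^2n^2\epsilon^2}.$$

**Remark 2 (Eigengap).** Fix $h$ and let $n\to\infty$. The lower bound stays constant while (1) tends to zero. This refutes Theorem 4 of Shang et al. [2021], and likewise their Theorem 2 for DP-SPCA, even if the constants may depend on $d,k,\epsilon,\delta$.

**Remark 3 (Rotation).** If $V_0$ is uniformly random, then $V_N$ and $-V_N$ have the same law. Hence $\mathbb E\|V_N-U\|^2=2k$ for any fixed $U$.

**Remark 4 (Noise constant).** The constant in (3) cannot be $1$. Take $d=2$, $k=N=1$, $V_0=e_1$, $\epsilon=n^{-2}$ and $\lambda^2=\log(1/\delta)/(n\epsilon)^2$. Let one record be $(1,\pm1)/\sqrt2$ and the others zero. As $\eta\to0$, the statistic $v_2/(\eta v_1)$ of the output $v$ tends in law to $\mathcal N(\pm\frac1{2n},\lambda^2)$. On $[1.2\,n\epsilon\lambda^2,\infty)$, these two laws have likelihood ratio at least $e^{1.2\epsilon}$ and mass $\delta^{0.72+o(1)}$ as $\delta\to0$. Thus $(\epsilon,\delta)$-DP fails for small $\delta$ and then small $\eta$.

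### 4.3 COMPARISON WITH RELATED WORK

We know of no earlier proof of Corollary 1, so we compare with the nearest arguments. Liu et al. [2022] and Düngler and Sanyal [2026] build on convergence theorems for Oja's algorithm with independent update matrices [Jain et al., 2016, Huang et al., 2021]. Shamir [2016] analyzes block VR-PCA from a warm start. De Sa et al. [2015] and Ene and Nguyen [2026] combine a one-step estimate with an analysis of random initialization and a stopped martingale. These arguments leave a failure event, which would also have to be controlled to obtain a bound in expectation such as (1).

Our one-step estimate holds at every point, so we simply take expectations and iterate. It uses Taylor's formula, Gaussian moments and scalar Gaussian concentration, and imports no convergence theorem for PCA.

## 5 CONCLUSIONS

The published guarantee for DP-VRPCA is false as stated, but its rate holds once the eigengap is accounted for. The same proof gives this rate for DP-SPCA. We have not optimized the constants, and we do not know whether the factor $\log(2k)$ is needed.

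## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. In *ALT*, 2021.

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. In *NeurIPS*, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. Chaudhuri, A. D. Sarwate, and K. Sinha. Near-optimal differentially private principal components. In *NIPS*, 2012.

C. De Sa, K. Olukotun, and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. In *ICML*, 2015.

J. Düngler and A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

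C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In *STOC*, 2014.

A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

D. Huang, J. Niles-Weed, and R. Ward. Streaming $k$-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates. In *COLT*, 2021.

P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In *COLT*, 2016.

X. Liu, W. Kong, P. Jain, and S. Oh. DP-PCA: Statistically optimal and differentially private PCA. In *NeurIPS*, 2022.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

I. Mironov, K. Talwar, and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

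O. Shamir. A stochastic PCA and SVD algorithm with an exponential convergence rate. In *ICML*, 2015.

O. Shamir. Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity. In *ICML*, 2016.

F. Shang, Z. Zhang, T. Xu, Y. Liu, and H. Liu. Principal component analysis in the stochastic differential privacy model. In *UAI*, PMLR 161:1110–1119, 2021.

D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. In *NIPS*, 2017.

# SUPPLEMENTARY MATERIALS

## A PROOF OF THE PRIVACY GUARANTEE

**Lemma 1.** *Let $\xi_t\sim\mathcal N(-t/2,t)$ and $w(x)=1+(e^x-1)/n$. For real $\beta\notin(0,1)$,*

$$\log\mathbb E\,w(\xi_t)^\beta\le\frac{\beta(\beta-1)\,t\,e^{(2|\beta|+1)t}}{2(n-1)^2}.$$

*Proof.* Put $g(t)=\mathbb E\,w(\xi_t)^\beta$. The heat equation gives $\frac d{dt}\mathbb Ef(\xi_t)=\frac12\mathbb E(f''-f')(\xi_t)$ for $f=w^\beta$. Completing the square then gives

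$$g'(t)=\frac{\beta(\beta-1)}{2n^2}\,\mathbb E\big[e^{2\xi_t}w(\xi_t)^{\beta-2}\big]=\frac{\beta(\beta-1)}{2n^2}\,e^t\,\mathbb E\,w(\xi_t+2t)^{\beta-2}.$$

Since $w\ge1-1/n$ and $1\le w(x+2t)/w(x)\le e^{2t}$, the last expectation is at most $(1-1/n)^{-2}e^{2|\beta|t}g(t)$. Integrate $g'/g$, using $g(0)=1$. ∎

**Proof of Theorem 1.** Put $\alpha=1+2\log(1/\delta)/\epsilon$. Then $3\le\alpha\le3\log(1/\delta)/\epsilon$ and $\lambda^2\ge800\alpha$.

Let each step release $A\tilde V$ and $A_{i_t}(V_{t-1}-\tilde V)$ separately, each with independent noise of variance $\lambda^2/2$. The algorithm is a post-processing of these releases. Condition on earlier steps, and suppose the datasets differ in record $n$. Since $\|A_n-A_n'\|^2\le2$, the first release has $D_\alpha\le2\alpha/(n^2\lambda^2)$.

Let $\phi_i$ be the density of the second release given $i_t=i$, and let $\phi_n'$ correspond to the replaced record. Any two of the means are at squared distance at most $8$. The two laws of this release are

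$$\mu=\frac1{n-1}\sum_{j<n}\phi_j\,w\Big(\log\frac{\phi_n}{\phi_j}\Big),\qquad\mu'=\frac1{n-1}\sum_{j<n}\phi_j\,w\Big(\log\frac{\phi_n'}{\phi_j}\Big).$$

Under $\phi_j$, each logarithm has the law of $\xi_t$ for some $t\le16/\lambda^2$.

Apply joint convexity of $(y,z)\mapsto y^\alpha z^{1-\alpha}$, then Cauchy–Schwarz, then Lemma 1 with $\beta=2\alpha$ and $\beta=2-2\alpha$. In both cases $(2|\beta|+1)t\le1$, and the two values of $\beta(\beta-1)$ average to $(2\alpha-1)^2$. Hence

$$D_\alpha(\mu\|\mu')\le\frac{(2\alpha-1)^2}{\alpha-1}\cdot\frac{8e}{(n-1)^2\lambda^2}\le\frac{392\,\alpha}{n^2\lambda^2}.$$

Over $N$ steps, the total is at most $400N\alpha/(n^2\lambda^2)\le\epsilon/2$. Conversion to $(\epsilon,\delta)$-DP adds $\epsilon/2$. ∎

## B PROOF OF THE UTILITY GUARANTEE

Write $s=\eta\lambda$ and $\tau=\eta\gamma$, so that $kds^2=\tau\rho$. For a large absolute constant $K\ge1$, define

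$$a=\frac{Ks^2}\tau,\qquad M=P+aI,\qquad\Psi(V)=(1+a)^k\,\frac{\det(V^\top V)}{\det(V^\top MV)}.$$

The potential $\Psi$ depends only on the column space, so normalization does not change it. In terms of principal angles,

$$\Psi=\prod_i\Big(1-\frac{\sin^2\theta_i}{1+a}\Big)^{-1}\in[1,e^{k/a}].\tag{4}$$

We take $c_0\le1/K$. Then $\lambda\ge1$, $k\gamma\le1$ and $\rho\le c_0$ give

$$k\tau\le\eta\le s,\qquad k^4\tau\le\rho\le1,\qquad ad\le1.\tag{5}$$

**Lemma 2 (One step).** *There are absolute constants $K,c_0,C_1$ such that the following holds when $\lambda\ge1$ and $\rho\le c_0$. Let $V$ have orthonormal columns. Let $E=\eta Y+sZ$, where $\mathbb EY=AV$, $\|Y\|\le3$, and $Z$ is an independent standard Gaussian matrix. Then*

$$\mathbb E\,\Psi(V+E)\le\Psi(V)\Big(1-\frac\tau{2K}\big(\Delta(V)-C_1\rho\big)\Big).$$

*Proof.* The constants $C$ below do not depend on $K$. We choose $K$ large first and $c_0$ small afterwards.

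Since $\eta\le s$, every linear map $\mathcal L$ satisfies, even conditionally on $Y$,

$$\mathbb E\|\mathcal LE\|^2\ge s^2\|\mathcal L\|_{\rm HS}^2,\qquad\mathbb E\|\mathcal LE\|^j\le C(s\|\mathcal L\|_{\rm HS})^j\quad(j=1,2,3).\tag{6}$$

Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, which equals $\|B_1\|\|B_2\|$ for the map $E\mapsto B_1EB_2$.

Multiplying $V,Y,Z$ on the right by an orthogonal matrix, we may assume $V^\top PV=\operatorname{diag}(p_i)$. Put $q_i=1-p_i$, so that $\Delta=\sum_iq_i$. Define

$$S=V^\top MV=\operatorname{diag}(p_i+a),\qquad H=MVS^{-1}-V,$$

$$W=M^{1/2}VS^{-1/2},\qquad F=M^{1/2}ES^{-1/2}.$$

The columns of $W$ are orthonormal. Split $F$ into $J=W^\top F$ and $F_\perp=(I-WW^\top)F$. Note that $J$ is similar to $(V+H)^\top E$.

*Step 1: Taylor expansion.* Let $\mathcal G$ be the event $\|E\|+\|F\|\le1/(6\sqrt k)$. On $\mathcal G$, the symmetric matrix $X=J+J^\top+F^\top F$ satisfies $\|X\|\le3\|F\|\le1/2$. Using $\log\det(I+X)=\operatorname{tr}X-\frac12\|X\|^2+O(\|X\|^3)$, we obtain

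$$\log\frac{\det((V+E)^\top M(V+E))}{\det S}=\log\det(I+X)=2\operatorname{tr}J-\operatorname{tr}(J^2)+\|F_\perp\|^2+O(\|F\|^3).$$

The inequality $\log(1+x)\le x$ gives $\log\det((V+E)^\top(V+E))\le2\langle V,E\rangle+\|E\|^2$. Since $\operatorname{tr}J=\langle V+H,E\rangle$, subtraction yields

$$\log\frac{\Psi(V+E)}{\Psi(V)}\le u:=-2\langle H,E\rangle+\operatorname{tr}(J^2)-\|F_\perp\|^2+\|E\|^2+C\|F\|^3.$$

We always have $|\langle H,E\rangle|\le\sqrt k(\|E\|+\|F\|)$ and $|\operatorname{tr}(J^2)|+\|F_\perp\|^2\le\|F\|^2$. Thus $|u|\le C$ on $\mathcal G$, and $e^u\le1+u+Cu^2$ gives

$$\frac{\Psi(V+E)}{\Psi(V)}\le1-2\langle H,E\rangle+\operatorname{tr}(J^2)-\|F_\perp\|^2+C\big(\langle H,E\rangle^2+\|E\|^2+\|F\|^3\big).\tag{7}$$

For $C\ge2$, the right side is nonnegative for every $E$. Indeed, $\frac12-2x+2x^2\ge0$ for all $x$, and $\frac12-y^2+y^3\ge0$ for $y\ge0$. By (4), inequality (7) therefore holds almost surely once we add $e^{k/a}\mathbf 1_{\mathcal G^c}$ to its right side.

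*Step 2: Main terms.* Let $v_i$ be the columns of $V$. The $i$-th column of $H$ is $(q_iPv_i-p_i(I-P)v_i)/(p_i+a)$. As $A$ commutes with $P$, Assumption 2 gives

$$\mathbb E\langle H,E\rangle=\eta\langle H,AV\rangle\ge\tau\sum_i\frac{p_iq_i}{p_i+a}.$$

The same formula for $H$ gives

$$s^2\|H\|^2=s^2\sum_i\frac{p_iq_i}{(p_i+a)^2}\le\frac\tau K\sum_i\frac{p_iq_i}{p_i+a}.$$

For fixed $B$ we have $\mathbb E\operatorname{tr}((B^\top Z)^2)=\|B\|^2$, so $\mathbb E\operatorname{tr}(J^2)\le10s^2\|V+H\|^2$. Together with (6), this shows

$$\mathbb E\big[\operatorname{tr}(J^2)+C\langle H,E\rangle^2+C\|E\|^2\big]\le Cs^2\|H\|^2+C\tau\rho.$$

The term $\|F_\perp\|^2$ supplies the gain near saddle points. Since $M\succeq P$,

$$\operatorname{tr}\big((I-WW^\top)M\big)\ge k-\|PW\|^2=\sum_i\frac{aq_i}{p_i+a}.$$

Multiplying by $s^2\operatorname{tr}S^{-1}$, keeping the diagonal terms and using (6), we get

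$$\mathbb E\|F_\perp\|^2\ge\frac\tau K\sum_iq_i\Big(\frac a{p_i+a}\Big)^2.$$

Put $z_i=p_i/(p_i+a)$ and take $K\ge C$. Apart from the cubic term, the right side of (7) has expectation at most

$$1-\frac\tau K\sum_iq_i\big(z_i+(1-z_i)^2\big)+C\tau\rho\le1-\frac{3\tau}{4K}\Delta+C\tau\rho.\tag{8}$$

*Step 3: Remainders.* By (5), $\operatorname{tr}M\le2k$. Also $1/(p_i+a)\le1+q_i/a$, so $\operatorname{tr}S^{-1}\le k+\Delta/a$. Using (5), (6) and $\Delta\le k$,

$$\mathbb E\|F\|^3\le C\Big(k^2s^2+\frac{k\tau\Delta}K\Big)^{3/2}\le C\tau\rho+C\sqrt\rho\,\frac{\tau\Delta}K.$$

For small $c_0$, the cubic term thus adds at most $C\tau\rho+\tau\Delta/(4K)$ to (8).

An $\ell$-Lipschitz function of a standard Gaussian exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2\ell^2)}$ [Boucheron et al., 2013, Theorem 5.6]. Given $Y$, the function $\|E\|+\|F\|$ of $Z$ has Lipschitz constant at most $3s/\sqrt a=3\sqrt{\tau/K}$. By (5) and (6), its mean is at most $Cks/\sqrt a\le C\sqrt\rho/k\le1/(12\sqrt k)$. Finally, (5) gives $k/a\le1/(k\tau)$. For large $K$, therefore,

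$$e^{k/a}\Pr(\mathcal G^c)\le\exp\Big(\frac{1-K/2592}{k\tau}\Big)\le e^{-1/(k\tau)}\le(k\tau)^2\le\tau\rho.$$

Adding both remainders to (8) proves the lemma. ∎

**Proof of Theorem 2.** Put $\Lambda=\log(1+1/a)$, $\kappa=\tau/(2K)$ and $b=C_1\rho$. Decrease $c_0$ so that $b\le1/2$, and note that $\kappa\le1/2\le\Lambda$. Formula (4) gives

$$\Delta/2\le\Psi-1\le\Psi\Delta,\qquad\log\Psi\le\Lambda\Delta\le k\Lambda.\tag{9}$$

The bound on $\log\Psi$ uses convexity of $q\mapsto-\log(1-q/(1+a))$ on $[0,1]$.

Let $\psi_t=\mathbb E\Psi(V_t)$. By (2) and Lemma 2,

$$\psi_{t+1}\le(1+\kappa b)\psi_t-\kappa\,\mathbb E[\Psi(V_t)\Delta(V_t)].$$

By (9) and Jensen's inequality, the last expectation is at least $\psi_t\log\psi_t/\Lambda$. It is also at least $\psi_t-1$. These two bounds give, respectively,

$$\log\psi_{t+1}\le(1-\kappa/\Lambda)\log\psi_t+\kappa b,\qquad\psi_{t+1}-1\le(1-\kappa/2)(\psi_t-1)+\kappa b.$$

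Starting from $\log\psi_0\le k\Lambda$, the first recursion gives $\log\psi_t\le2\Lambda$ after $\lceil\Lambda\log k/\kappa\rceil$ steps. After at least $6\Lambda/\kappa$ further steps, the second gives

$$\psi_t-1\le e^{-\Lambda}+2b\le a+2b\le C\rho.$$

Since $\Lambda\le\log(1+kd/\rho)$, the assumed $N$ covers these steps when $C_0$ is large. Finally, $\operatorname{dist}^2\le2\Delta\le4(\Psi-1)$. ∎

**Proof of Corollary 1.** Privacy follows from Theorem 1. The chosen parameters give $\lambda\ge1$, $N\eta\gamma=m$ and $\log(1+kd/\rho)\le\log(1+n^2\epsilon^2)\le3\log(n\epsilon)$. Theorem 2 then gives (a).

Since $\operatorname{dist}^2\le2k$ always, the expected error is at most $Ck\rho$ for every $\rho$. Part (b) follows from $k^2\log(2k)\le C\sqrt k/\gamma^2$ and from $\log(n\epsilon)\le2\log(n\epsilon/d)$ when $n\epsilon\ge d^2$. For $k=1$, the first inequality is not needed. ∎

## C PROOF OF THE LOWER BOUND

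**Proof of Theorem 3.** Put $r=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. For an array of signs $b=(b_{ij})_{i\le k<j}$, form a dataset consisting of:

- $h$ copies of $e_i$ for each $i\le k$;
- $r$ copies of $(e_i+b_{ij}e_j)/\sqrt2$ for each $i\le k<j$;
- zero records, to bring the total to $n$.

Then $nA=hP_0+R$, where $P_0$ projects onto the first $k$ coordinates. The matrix $R$ does not depend on $h$ or $n$, and $R_{ij}=rb_{ij}/2$ for $i\le k<j$. For large $h$, the eigengap of $A$ is at least $h/(2n)$.

The top projector $P$ commutes with $hP_0+R$ and tends to $P_0$ as $h\to\infty$. Hence, for $i\le k<j$,

$$hP_{ij}=(PR-RP)_{ij}\longrightarrow R_{ij}.$$

Thus $b_{ij}P_{ij}\ge r/(4h)$ for all $b,i,j$ once $h$ is large.

Draw $b$ uniformly, fix $(i,j)$, and condition on the other signs. Let $\pi_\pm$ be the probability that $(VV^\top)_{ij}>0$ when $b_{ij}=\pm1$. Applying the privacy inequality $r$ times gives

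$$\pi_+\le e^{r\epsilon}(\pi_-+r\delta)\le e\pi_-+0.3.$$

Guessing $b_{ij}$ from this event therefore fails with probability

$$\tfrac12(1-\pi_++\pi_-)\ge\frac{0.7}{2e}\ge\frac18.$$

On failure, $|(VV^\top-P)_{ij}|\ge r/(4h)$. Summing over $(i,j)$,

$$\mathbb E\operatorname{dist}^2(V,U)\ge\mathbb E\Delta(V)\ge\sum_{i\le k<j}\mathbb E(VV^\top-P)_{ij}^2\ge\frac{k(d-k)r^2}{128h^2}\ge\frac{k(d-k)}{512h^2\epsilon^2}.$$

Some choice of $b$ attains at least this average. ∎
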